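# A Third Bit-Flipping Iteration Does Not Move the Asymptotic Waterfall of Random Gallager MDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-quantum cryptosystems based on moderate-density parity-check (MDPC) codes often stop their bit-flipping decoder after very few iterations, because longer runs are hard to analyze. In this work, we ask how much error correction capability is lost by stopping after two. We consider Gallager's ensemble of $(v,w)$-regular codes of length $n\to\infty$, with $v=\Theta(w)$ and $w$ of order between $\sqrt n$ and $\sqrt{n\ln n}$, and random errors of weight $t\le (n/w)\ln w$. We prove that the failure rate of the two-iteration parallel decoder, with explicit flipping thresholds, jumps from $0$ to $1$ within $o(n/w)$ errors of
$$t^*=\frac{n}{4w}\ln\frac{2v}{\ln w}.$$
For a single iteration, the jump comes about $0.44\,n/w$ errors earlier. Our main result shows, in two settings, that further iterations gain nothing on this scale: if $t\ge t^*+\varepsilon n/w$ for a fixed $\varepsilon>0$, decoding succeeds with probability $e^{-\Omega(t)}$. The first setting allows $o(\sqrt{\ln n})$ iterations, with thresholds chosen knowing both the code and the error. The second allows any number of iterations, with thresholds computed from the syndromes, provided that at most $w^{1+\eta}$ distinct positions are flipped, where $\eta>0$ depends on $\varepsilon$. The proofs use no independence assumption. The results are asymptotic and do not cover quasi-cyclic codes.

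**Index Terms.** Regular binary codes, MDPC, Parallel bit-flipping decoder, Decoding threshold, Syndrome entropy, Code-based cryptography

## I. Introduction

Sparse regular codes and their bit-flipping decoder go back to Gallager [1]. When the column weight $v$ and the row weight $w$ are fixed, the neighborhood of a typical bit in a long random code is a tree. Density evolution then locates the *waterfall* of a message-passing decoder, i.e., the noise level at which it stops working [2]. Code-based cryptography employs instead MDPC codes [3], whose weights grow roughly as the square root of the length $n$. Their factor graphs are full of four-cycles, so the tree picture fails as soon as the decoder iterates.

Research on these codes has concentrated on estimating very small Decoding Failure Rates (DFRs). Tillich [4] proved that one iteration corrects all patterns of $\Omega(\sqrt n\ln\ln n/\ln n)$ errors on almost all Gallager MDPC codes. He also analyzed two iterations on $\Theta(\sqrt n)$ random errors, under an independence assumption. Santini, Battaglioni, Baldi and Chiaraluce [5] gave assumption-free bounds for the first iteration. Sequential decoders were modeled, under heuristic assumptions, by Sendrier and Vasseur [6] and by Baldelli, Baldi, Chiaraluce and Santini [7], whose BF-Max decoder flips one position of largest counter at a time. The lower bounds on the DFR of quasi-cyclic codes in [8] concern the error floor.

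The work closest to ours is that of Annechini, Barenghi and Pelosi [9]. They model the two-iteration parallel decoder on $(v,w)$-regular codes, starting from the distribution of the syndrome weight, and their estimates follow simulations closely through the waterfall. They propose this decoder for cryptographic use in place of longer-running ones. With Perriello, they later modeled three iterations [10]. This raises a question which, to our knowledge, has not been addressed: is the waterfall in [9] a consequence of stopping after two iterations, or is it the waterfall of bit flipping itself?

**Contribution.** We answer this question asymptotically, for Gallager's ensemble and the range of code and error weights stated in the abstract.

We first show that two iterations correct random errors up to $t^*-o(n/w)$, while the waterfall of one iteration lies at $t^*-\frac{n}{2w}\ln(1+\sqrt2)$ (Theorem 1). This part is elementary. Its two constants correspond to the known thresholds for almost full and exact recovery of a sparse vector in Gaussian noise [11], and the second iteration is handled by a lemma from [4].

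Our main contribution is the converse, for $t\ge t^*+\varepsilon n/w$. It has two parts.

1. A decoder which flips at most $w^{1+\eta}$ distinct positions, with thresholds computed from the syndromes, finds only a vanishing fraction of the errors, however long it runs (Theorem 2 and Corollary 1). This also covers sequential decoders such as BF-Max. The proof identifies $t^*$ as the weight at which one more error adds as much entropy to the syndrome as is needed to name its position. Bounding performance through the syndrome entropy is an idea of Gallager [1]; we use the increments of this entropy.

2. Within $o(\sqrt{\ln n})$ iterations, the parallel decoder does not recover from flipping a much larger set. Hence no sequence of thresholds of that length succeeds, regardless of the number of flips (Theorem 3).

## II. Preliminaries

**Notation.** Vectors and matrices over $\mathbb F_2$ are written in typewriter font and sets in boldface. A set of positions is identified with its indicator vector. Thus $\mathbf A+\mathbf B$ is a symmetric difference, $\mathtt H\mathbf A$ is the syndrome of $\mathbf A$, and $\mathbf 1$ is the set of all $n$ positions. The $j$-th column of $\mathtt H$ is $\mathtt h_{:,j}$. The *sign* of the $i$-th check in a syndrome $\mathtt s$ is $\sigma_i=(-1)^{s_i}$.

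Let $n=qw$ and $r=qv$. In *Gallager's ensemble*, the $r\times n$ parity-check matrix $\mathtt H$ consists of $v$ independent *layers*. A layer has $q$ checks with $w$ slots each, and the $n$ positions are assigned to its slots by a uniformly random bijection. The matrix is $(v,w)$-regular, so $\mathtt H\mathbf 1$ is a known constant vector.

Throughout the paper, $n\to\infty$ and, for a constant $c_0>0$,
$$c_0w\le v<w,\qquad c_0\sqrt n\le w\le c_0^{-1}\sqrt{n\ln n}.$$
Setting $L=\ln w$, we have
$$n=w^{2+o(1)},\qquad q=O(w),\qquad v=O(qL).$$
The error $\mathbf E$ is a uniformly random set of $t\le qL$ positions, independent of $\mathtt H$. Probabilities refer to both, and inequalities are claimed for sufficiently large $n$. For a constant $\gamma>0$, we define
$$t_\gamma=\frac q4\ln\frac{2v}{\gamma L}=t^*-\frac q4\ln\gamma .$$
Note that $t_\gamma=(\frac14+o(1))qL$, and that $\gamma<1$ corresponds to weights above $t^*$.

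The *parallel bit-flipping decoder* starts from the null error estimate and from $\mathtt s=\mathtt H\mathbf E$. In each iteration it computes the unsatisfied parity-check counts $\mathtt{upc}_j=\langle\mathtt s,\mathtt h_{:,j}\rangle$ over the integers, and chooses a threshold $\mathtt{th}\in\{0,\dots,v+1\}$. It then adds
$$\mathrm{Flip}(\mathtt s,\mathtt{th})=\{j:\mathtt{upc}_j\ge\mathtt{th}\}$$
to the estimate, and the syndrome of this set to $\mathtt s$. Decoding succeeds if the final estimate equals $\mathbf E$. The *majority* threshold is $\lceil (v+1)/2\rceil$.

Besides standard concentration inequalities and normal approximations, we use three known facts.

**(F1)** [4, Prop. 1] If any two columns share at most $k$ checks, one majority iteration corrects every error of weight at most $\lfloor v/(2k)\rfloor$.

**(F2)** [12, Ch. 11] Place $N$ objects of at most $k$ types in $N$ slots uniformly at random. Any event concerning the sequence of types has probability at most $(N+1)^k$ times its probability when the slots receive independent types with the same frequencies. We call this replacement *decoupling*, and the factor its *cost*.

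**(F3)** [13] A random variable whose probability generating function is a polynomial with only real zeros is distributed as a sum of independent Bernoulli variables. Such a sum, of variance $V>0$, takes each value with probability at most $(2\pi V)^{-1/2}+O(1/V)$, with an absolute implied constant.

The following estimate of the bias of a parity check is derived in Appendix A.

**Lemma 1.** *Let $n-2\le N\le n$, $1\le k\le2w$ and $t\le qL$. In a set of size $N$, let $\mathbf S$ be a fixed $k$-subset and $\mathbf T$ a uniform $t$-subset. Then $\mathbb E(-1)^{|\mathbf S\cap\mathbf T|}=(1+o(1))e^{-2kt/N}$.*

## III. Location of the Waterfall

We first determine what one and two iterations achieve (Section III-A). We then estimate the entropy of the syndrome (Section III-B), and use it to rule out decoders which flip few positions (Section III-C). Finally, we deal with iterations which flip many positions (Section III-D).

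### A. The First Two Iterations of the Decoder

By symmetry, we may fix $\mathbf E$ in this subsection. Let $X_j=2\,\mathtt{upc}_j-v$, $\epsilon=e^{-2t/q}$ and $U=\sqrt{2vL}$. Since the layers are independent, $X_j$ is a sum of $v$ independent, identically distributed signs. Lemma 1 and Hoeffding's inequality give, for $a>0$,
$$\mathbb EX_j=\begin{cases}-(1+o(1))v\epsilon,& j\notin\mathbf E,\\ +(1+o(1))v\epsilon,& j\in\mathbf E,\end{cases}\qquad \Pr\big(\pm(X_j-\mathbb EX_j)\ge aU\big)\le w^{-a^2}. \tag{1}$$
The definition of $t_\gamma$ is such that $t\le t_\gamma$ if and only if $2v\epsilon\ge\sqrt\gamma\,U$.

**Theorem 1.** *Let $\gamma>0$ be fixed.*

*(a) If $\gamma>1$ and $t\le t_\gamma$, two iterations with thresholds*
$$\mathtt{th}_{(1)}=\Big\lceil \tfrac v2+\sqrt{\tfrac{v\ln w}{8}}\,\Big\rceil,\qquad \mathtt{th}_{(2)}=\Big\lceil\tfrac{v+1}2\Big\rceil$$
*succeed with probability $1-o(1)$.*

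*(b) If $\gamma>(1+\sqrt2)^2$ and $t\le t_\gamma$, one iteration with a suitable threshold succeeds with probability $1-o(1)$.*

*(c) If $\gamma<(1+\sqrt2)^2$ and $t_\gamma\le t\le qL$, then with probability $1-o(1)$ one iteration fails for every threshold.*

*Proof.* Let $t\le t_\gamma$, and flip the positions with $X_j\ge\tau U$, for a constant $0<\tau<\sqrt\gamma/2$. By (1), the expected number of discrepancies between the estimate and $\mathbf E$ is at most
$$w^{2-(\sqrt\gamma/2+\tau)^2+o(1)}+w^{1-(\sqrt\gamma/2-\tau)^2+o(1)}. \tag{2}$$
In case (b), the choice $\tau=(\sqrt2-1)/2$ makes (2) vanish.

In case (a), the threshold $\mathtt{th}_{(1)}$ corresponds to $\tau=1/2$, and (2) is at most $w^{1-c}$ for a constant $c>0$. By Markov's inequality, at most $v/(3L^2)$ discrepancies are left with probability $1-o(1)$. The number of checks shared by two columns is binomial with mean at most $v/q=O(L)$, so it exceeds $L^2$ with probability $n^{-\omega(1)}$. A union bound over the pairs of columns and (F1) prove (a).

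Part (c) is a second moment computation, given in Appendix B. ∎

### B. Entropy of the Syndrome

In each layer, the syndrome weight has the parity of $t$. Apart from these $v$ constraints, the syndrome behaves like $r$ independent bits of bias $e^{-2t/q}$. Accordingly, we define
$$\Gamma(t)=\frac r2e^{-4t/q},\qquad \Sigma(t)=(r-v)\ln2-\Gamma(t),$$
and note that $\Gamma(t_\gamma)=\gamma qL/4$.

We will show that the syndrome is essentially uniform on $e^{\Sigma(t)}$ values, even when almost all of $\mathtt H$ is known. In a regular code, the columns outside the error determine the syndrome. We therefore keep hidden a somewhat larger set of columns, of size
$$b=q\lceil L^7\rceil .$$

Given a set $\mathbf B$, let $T_i$ be the number of its positions in the $i$-th check. This check is *unbalanced* if $|T_i-|\mathbf B|/q|>|\mathbf B|/(qL^2)$, and balanced otherwise. The set $\mathbf B$ is *balanced* if fewer than $q/2$ of the $r$ checks are unbalanced. These properties depend only on the columns outside $\mathbf B$. The set $\mathbf 1$ is always balanced.

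**Lemma 2.** *For $g\ge q/2$, a fixed set of size $b$ has at least $g$ unbalanced checks with probability at most $e^{-\Omega(gL^3)}$.*

*Proof.* Decouple membership in the set in every layer, at a cost $(n+1)^{2v}=e^{O(qL^2)}$. The $T_i$ become independent binomial variables with mean $b/q$. By the Chernoff bound, each check is unbalanced with probability at most $2e^{-L^3/3}$. The required probability is thus at most $e^{O(qL^2)}(2re^{-L^3/3})^g$. ∎

**Proposition 1.** *For each $\delta>0$ there is $c>0$ with the following property. Let $\mathbf B$ have size $b$ or $n$, and fix the columns outside $\mathbf B$ so that $\mathbf B$ is balanced. Let $P$ be the conditional distribution of the syndrome of a fixed $t$-subset of $\mathbf B$, where $t^*-q\le t\le qL$. Then there is a set $\mathbf S$ of syndromes, not depending on the choice of the subset, such that*
$$P(\mathbf S)\ge1-e^{-cqL},\qquad |\mathbf S|\le e^{\Sigma(t)+\delta qL},\qquad \max_{\mathtt s\in\mathbf S}P(\mathtt s)\le e^{-\Sigma(t)+\delta qL}.$$

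*Proof.* Put $p=t/|\mathbf B|\le L^{-6}$, $\mu=t/q=\Theta(L)$ and $\epsilon=e^{-2\mu}=O(\sqrt{L/v})$. Then $\Gamma=\Gamma(t)=O(qL)$. Let $\epsilon_i=(1-2p)^{T_i}$. For a balanced check, $T_ip=\mu+o(1)$ and $\epsilon_i=(1+o(1))\epsilon$.

The distribution $P$ is supported on the set $\mathbf S_0$ of syndromes whose weight has the parity of $t$ in every layer. We first show that, for $\mathtt s\in\mathbf S_0$,
$$P(\mathtt s)\le e^{o(qL)}\,2^{v-r}f(\mathtt s),\qquad\text{where } f(\mathtt s)=\prod_{i=1}^r(1+\epsilon_i\sigma_i). \tag{3}$$

The layers remain independent under the conditioning. In one layer, the numbers of errors in the checks are distributed as independent variables $N_i\sim\mathrm{Bin}(T_i,p)$ conditioned on $\sum N_i=t$. The probability that this layer agrees with $\mathtt s$, if nonzero, is therefore
$$2^{-q}\prod_i(1+\epsilon_i\sigma_i)\cdot\frac{\Pr(\sum N_i=t\mid N_i\equiv s_i \bmod 2\text{ for all }i)}{\Pr(\sum N_i=t)}, \tag{4}$$
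where $i$ runs over the layer. By Stirling's formula, the denominator is $(1+o(1))(2\pi t)^{-1/2}$.

Given its parity, $N_i$ has a generating function proportional to
$$(1-p+px)^{T_i}\pm(1-p-px)^{T_i}.$$
Its zeros satisfy $|1-p+px|=|1-p-px|$, so they are purely imaginary. Hence the conditional generating function of $\lfloor N_i/2\rfloor$ has only real zeros, and (F3) applies to $\sum\lfloor N_i/2\rfloor$.

For a balanced check, differentiating $(1-p+px)^{T_i}$ at $x=-1$ gives $\mathbb E[(-1)^{N_i}N_i^k]=O(\epsilon\mu^k)$ for $k=0,1,2$. Conditioning on the parity thus changes the variance of $N_i$ by $O(\epsilon\mu^2)=o(1)$. If the layer has $g<q/2$ unbalanced checks, the conditional variance of $\sum\lfloor N_i/2\rfloor$ is at least $(1-o(1))(1-g/q)t/4$. By (F3), the fraction in (4) is at most
$$(2+o(1))(1-g/q)^{-1/2}\le(2+o(1))e^{g/q}.$$
Multiplying over the layers, and recalling that $v=O(qL)$, we obtain (3).

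Next, fix $\theta\in[-\frac12,\frac12]$ and let $y_i^\pm=\frac12\big((1+\epsilon_i)^{1+\theta}\pm(1-\epsilon_i)^{1+\theta}\big)$. In one layer, the average of $\prod_i(1+\epsilon_i\sigma_i)^{1+\theta}$ over the vectors of a given parity is $\prod y_i^+\pm\prod y_i^-$. We always have $0\le y_i^-\le y_i^+\le2$. For a balanced check,
$$y_i^-=o(1),\qquad y_i^+=1+\tfrac12\theta(1+\theta)\epsilon^2+o(\epsilon^2).$$
Multiplying over the layers, we get
$$2^{v-r}\sum_{\mathtt s\in\mathbf S_0}f(\mathtt s)^{1+\theta}\le e^{\theta(1+\theta)\Gamma+o(qL)}. \tag{5}$$

Let $\mathbf S=\{\mathtt s\in\mathbf S_0:|\ln f(\mathtt s)-\Gamma|\le\delta qL/2\}$. The bound on $|\mathbf S|$ follows from (5) with $\theta=0$, and the bound on $P(\mathtt s)$ follows from (3). Finally, (3) and (5) give $\mathbb E_P\,e^{\theta(\ln f-\Gamma)}\le e^{\theta^2\Gamma+o(qL)}$. Markov's inequality, applied with both signs of $\theta$, yields
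$$1-P(\mathbf S)\le2\exp\big(\theta^2\Gamma-|\theta|\delta qL/2+o(qL)\big).$$
Since $\Gamma=O(qL)$, it suffices to take $|\theta|$ to be a small positive constant. ∎

### C. Decoders Flipping Few Positions

To run a bit-flipping decoder, one needs to know a column only once its position is flipped. About the other columns, it is enough to know that their counters stayed below the thresholds. The following model captures this feature.

A *probing procedure* receives $\mathtt s=\mathtt H\mathbf E$ and asks questions of the form "is $\mathtt h_{:,j}$ equal to the vector $\mathtt x$?". Each question may depend arbitrarily on $\mathtt s$, on the previous answers and on independent random coins. The procedure has no other access to $\mathtt H$. A position is *opened* when a question about it is first answered positively. We limit neither the computation nor the number of negative answers.

One iteration of the parallel decoder, with current syndrome $\mathtt s'$, is simulated by asking about all unopened $j$ and all $\mathtt x$ with $\langle\mathtt s',\mathtt x\rangle\ge\mathtt{th}$. The counters of opened positions are computed directly. The opened positions are then exactly those flipped at least once.

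**Theorem 2.** *Fix $0<\gamma<1$, $0<\eta<1-\gamma$ and $\alpha>0$. There is $c>0$ such that, for $t_\gamma\le t\le qL$ and every probing procedure, the probability that at least $\alpha q$ errors are among the first $M=\lfloor w^{1+\eta}\rfloor$ opened positions is at most $e^{-cqL}$.*

We first give the intuition. Near $t_\gamma$, each additional error raises $\Sigma$ by $\gamma L$. Confining its position to a list of size $M$ requires $\ln(n/M)\approx(1-\eta)L$ nats, which is more. The proof applies this comparison to the first few errors that the procedure finds.

*Proof.* Decreasing $\alpha$ strengthens the claim. Since $\gamma<1-\eta$, we may assume $\alpha\le\frac12$ and choose $\delta>0$ so that
$$\tfrac\gamma4(e^{4\alpha}-1)+2\delta<\alpha(1-\eta). \tag{6}$$
Fix the coins of the procedure. Let $k=\lceil\alpha q\rceil$, and let $\mathsf F$ be the event in the statement.

*Guessing the first errors found.* Independently of $\mathtt H$, draw a uniform $b$-set $\mathbf B$, a uniform $(t-k)$-subset $\mathbf E'$ of $\mathbf B$, and a uniform $k$-subset $\mathbf A$ of the complement of $\mathbf B$. Then $\mathbf E=\mathbf E'\cup\mathbf A$ is a uniform $t$-set. Given $\mathtt H$ and $\mathbf E$, the set $\mathbf A$ is a uniform $k$-subset of $\mathbf E$, and $\mathbf B\setminus\mathbf E'$ is an independent uniform set of $b-t+k$ positions outside $\mathbf E$.

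On $\mathsf F$, stop the procedure when it opens its $k$-th error. Let $\mathsf G$ be the event that $\mathsf F$ occurs, that the $k$ opened errors are those in $\mathbf A$, and that no position of $\mathbf B$ has been opened. Then
$$\Pr(\mathsf G)\ge\Pr(\mathsf F)\binom tk^{-1}\Big(1-\frac M{n-t-b}\Big)^b=\Pr(\mathsf F)\,e^{-o(qL)}, \tag{7}$$
because $\binom tk\le(et/k)^k=e^{O(q\ln L)}$ and $bM/n=w^{\eta+o(1)}=o(q)$.

*Hiding the columns in $\mathbf B$.* For any $\mathtt y\in\mathbb F_2^r$, run the procedure on input $\mathtt y$, answering negatively all questions about $\mathbf B$ and truthfully all others. Stop after $M$ openings, or if the procedure is undefined on the answers received. Let $\mathbf O(\mathtt y)$ be the set of opened positions. The map $\mathbf O$ depends only on $\mathbf B$ and on the columns outside $\mathbf B$. On $\mathsf G$, the modified run on $\mathtt s$ coincides with the true one until $\mathbf A$ has been opened. Hence $\mathsf G$ implies $\mathbf A\subseteq\mathbf O(\mathtt s)$.

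*Counting.* Let $\mathbf S$ be the set given by Proposition 1 for weight $t$ and no fixed columns. Condition on $\mathbf B$, $\mathbf E'$ and the columns outside $\mathbf B$, and suppose that $\mathbf B$ is balanced. Let $P'$ be the conditional distribution of $\mathtt s'=\mathtt H\mathbf E'$. As $t-k\ge t^*-q$, Proposition 1 provides a corresponding set $\mathbf S'$.

Under this conditioning, $\mathbf A$ is uniform and independent of $\mathtt s'$, and $\mathtt s'=\mathtt s+\mathtt H\mathbf A$. Thus the conditional probability that $\mathtt s\in\mathbf S$, $\mathtt s'\in\mathbf S'$ and $\mathbf A\subseteq\mathbf O(\mathtt s)$ equals
$$\binom{n-b}k^{-1}\sum_{\mathtt y\in\mathbf S}\ \sum_{\substack{\mathbf A\subseteq\mathbf O(\mathtt y),\ |\mathbf A|=k\\ \mathtt y+\mathtt H\mathbf A\in\mathbf S'}}P'(\mathtt y+\mathtt H\mathbf A)\ \le\ \Big(\frac M{n-b}\Big)^k e^{\Sigma(t)-\Sigma(t-k)+2\delta qL}. \tag{8}$$
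The first factor on the right is $e^{-(\alpha(1-\eta)+o(1))qL}$. Moreover,
$$\Sigma(t)-\Sigma(t-k)=\Gamma(t)(e^{4k/q}-1)\le\big(\tfrac\gamma4(e^{4\alpha}-1)+o(1)\big)qL.$$
By (6), the right-hand side of (8) is $e^{-\Omega(qL)}$.

We have excluded three events: $\mathbf B$ is not balanced; $\mathtt s\notin\mathbf S$; and $\mathbf B$ is balanced but $\mathtt s'\notin\mathbf S'$. By Lemma 2 and Proposition 1, each has probability $e^{-\Omega(qL)}$. Therefore $\Pr(\mathsf G)\le e^{-\Omega(qL)}$, and (7) concludes the proof. ∎

The bound $\eta<1-\gamma$ is sharp. Take $t=\lceil t_\gamma\rceil$ and a small constant $a>0$, and open all positions with $X_j\ge(\sqrt\gamma/2-a)U$. By (1) and Markov's inequality, with probability $1-o(1)$ this opens all but $o(q)$ errors and at most $w^{2-(\sqrt\gamma-a)^2+o(1)}$ positions.

### D. On Iterations Flipping Many Positions

Theorem 2 leaves one possibility open. With a low threshold, the parallel decoder may flip far more than $w^{1+\eta}$ positions, even a constant fraction of them, and later undo the wrong flips. We now exclude this for short runs.

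**Theorem 3.** *Fix $0<\gamma<1$, and let $1\le K=o(\sqrt{\ln n})$. There is $c>0$ such that, for $t_\gamma\le t\le qL$, the probability that there exists a sequence of at most $K$ thresholds with which the parallel decoder succeeds is at most $e^{-cqL}$.*

The proof needs one instrumental lemma. Set
$$\eta=\frac{1-\gamma}2,\qquad \Lambda=w^{\eta/(K+3)}=e^{\omega(\sqrt L)}.$$
We write $\widetilde O(m)$ for a quantity bounded by $2^{O(K)}L^{O(1)}m$, so that $\widetilde O(m)=o(\Lambda m)$. Let $\|\mathbf A\|=\min(|\mathbf A|,n-|\mathbf A|)$, which satisfies the triangle inequality.

Consider the following *data*:

- an integer $1\le d<K$ and a nonempty set $\mathbf I\subseteq\{0,\dots,d-1\}$;
- thresholds $\mathtt{th}_0,\dots,\mathtt{th}_d$;
- sets $\mathbf D_0,\dots,\mathbf D_{d+1}$ with $\|\mathbf D_k\|\le Km$.

Given $\mathtt H$, they define recursively
$$\mathbf G_k=\mathrm{Flip}\big(\mathtt H(\mathbf D_k+\mathbf G_0+\dots+\mathbf G_{k-1}),\mathtt{th}_k\big),\qquad 0\le k\le d.$$
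We say that the data form a *return at scale $m$* if

(i) every nonempty sum $\mathbf P$ of sets among $\mathbf G_0,\dots,\mathbf G_{d-1}$ has $\|\mathbf P\|>\Lambda m$, and

(ii) $\mathbf G_d=\mathbf D_{d+1}+\sum_{k\in\mathbf I}\mathbf G_k$.

In words, a large flip cancels some earlier large flips up to a small remainder, while arbitrary small changes are allowed in between.

**Lemma 3.** *If $w\Lambda\le m\le w^{1+\eta}/\Lambda$, then $\mathtt H$ admits a return at scale $m$ with probability at most $e^{-m}$.*

*Proof.* We show that the syndromes of large flips can be treated as uniformly random, and that a return is then very unlikely.

Let $\mathsf X$ be the event that every set of size $b$ has fewer than $m$ unbalanced checks. By Lemma 2, and since $b\ln n=o(m)$, it fails with probability at most $n^be^{-\Omega(mL^3)}\le e^{-2m}$. On $\mathsf X$, every set of size at least $b$ has at least $2L^2$ positions in all but at most $m$ checks.

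There are $e^{\widetilde O(m)}$ choices of the data. Fix one. Let $\mathbf D$ be the union, over $k$, of the smaller of $\mathbf D_k$ and its complement, so that $|\mathbf D|=\widetilde O(m)$. Condition on the columns in $\mathbf D$; this fixes all the vectors $\mathtt H\mathbf D_k$. The other $n'=n-|\mathbf D|$ positions, and the slots available to them, are called *free*. Let $c_i\le w$ be the number of free slots of the $i$-th check.

A tuple $\mathtt u=(\mathtt u_0,\dots,\mathtt u_{d-1})\in(\mathbb F_2^r)^d$ will serve as a guess for $(\mathtt H\mathbf G_0,\dots,\mathtt H\mathbf G_{d-1})$. It defines the syndromes
$$\mathtt s_k=\mathtt H\mathbf D_k+\mathtt u_0+\dots+\mathtt u_{k-1},\qquad 0\le k\le d.$$
The *label* of a check is the string of its $d+1$ bits in $\mathtt s_0,\dots,\mathtt s_d$. Let $Z(\mathtt H,\mathtt u)$ be the array which lists, for each position and each layer, the label of the check containing that position. The value $z$ of this array determines all counters, and hence the sets $\mathbf G_k(z)=\mathrm{Flip}(\mathtt s_k,\mathtt{th}_k)$. Let $\mathbf Z$ be the set of arrays for which these sets satisfy (i) and (ii).

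If the data form a return, the correct guess gives an array in $\mathbf Z$. The probability that this happens together with $\mathsf X$ is thus at most
$$\sum_{\mathtt u}\sum_{z\in\mathbf Z}\Pr\big(Z(\mathtt H,\mathtt u)=z\big)\,\Pr\big(\mathsf X,\ \mathtt H\mathbf G_k(z)=\mathtt u_k\text{ for all }k<d\ \big|\ Z(\mathtt H,\mathtt u)=z\big). \tag{9}$$

*Step 1: the last factor in (9) is at most $2^{-rd}e^{\widetilde O(m)}$.* We may assume that $\mathsf X$ is compatible with the conditioning, since otherwise the factor is zero.

A *class* is the set of checks with a given label in a given layer. The array $z$ specifies which free positions lie in each class. Given $z$, they are arranged uniformly in the free slots of the class, independently for different classes.

The *type* of a position is the vector in $\mathbb F_2^d$ recording its membership in $\mathbf G_0(z),\dots,\mathbf G_{d-1}(z)$. The equations $\mathtt H\mathbf G_k(z)=\mathtt u_k$ prescribe, for every check, the sum of the types in its free slots. Decouple the types within each class. The total cost is at most $(n+1)^{2^{2d+1}v}=e^{\widetilde O(m)}$, and the checks become independent.

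Call a class *mixed* if, for every sum $\mathbf P$ as in (i), both $\mathbf P$ and its complement contain at least a fraction $L^2/w$ of its free positions. Consider a check of a mixed class with $c_i\ge w/2$. By Fourier inversion on $\mathbb F_2^d$, it has the prescribed sum with probability at most
$$2^{-d}\big(1+2^d(1-2L^2/w)^{w/2}\big)\le2^{-d}\big(1+2^de^{-L^2}\big).$$
Since $r2^de^{-L^2}=o(1)$, it remains to show that there are only $\widetilde O(m)$ other checks.

At most $2|\mathbf D|v/w\le2|\mathbf D|$ checks have $c_i<w/2$. Next, consider the at most $2^{d+1}$ sets obtained by removing $\mathbf D$ from a sum $\mathbf P$ or from its complement. By (i), each has size at least $\Lambda m-|\mathbf D|\ge b$. In a class which is not mixed, one of these sets has on average fewer than $L^2$ positions per check. It then has fewer than $2L^2$ positions in at least half of the checks of the class. By $\mathsf X$, these classes contain at most $2^{d+2}m$ checks in total. This completes Step 1.

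Consequently, (9) is at most $e^{\widetilde O(m)}\Pr(Z(\mathtt H,\mathtt u)\in\mathbf Z)$, where $\mathtt u$ is now uniformly random and independent of $\mathtt H$.

*Step 2: for such $\mathtt u$, we have $\Pr(Z(\mathtt H,\mathtt u)\in\mathbf Z)\le e^{-\Omega(\Lambda m)}$.* Condition on $\mathtt s_0,\dots,\mathtt s_{d-1}$. The syndrome $\mathtt s_d$ remains uniform, as it is the only one involving $\mathtt u_{d-1}$.

Call the first $d$ bits of a label its *prefix*. Let $p_{\ell,\lambda}$ be the fraction of the free slots of layer $\ell$ lying in checks with prefix $\lambda$. When it is positive, let $\beta_{\ell,\lambda}$ be the average over these slots of the sign $\sigma_i$ of their check in $\mathtt s_d$. With sums running over these checks,
$$p_{\ell,\lambda}\beta_{\ell,\lambda}^2=\frac{(\sum c_i\sigma_i)^2}{n'\sum c_i}\le\frac2q\,\xi_{\ell,\lambda}^2,\qquad\text{where }\ \xi_{\ell,\lambda}=\frac{\sum c_i\sigma_i}{(\sum c_i^2)^{1/2}}.$$
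The $\xi_{\ell,\lambda}$ are at most $2^dv$ independent normalized sums of uniform signs, and each satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$. Hence $W=\sum p_{\ell,\lambda}\beta_{\ell,\lambda}^2$ satisfies
$$\Pr(W>v/L^3)\le2^{2^dv}e^{-qv/(8L^3)}\le e^{-\Lambda m},$$
because $qv=w^{2+o(1)}$ and $\Lambda m\le w^{3/2}$.

Fix $\mathtt s_d$ with $W\le v/L^3$. Decouple the labels of the free positions in each layer, at a cost $e^{\widetilde O(m)}$. These labels are now independent across positions and layers.

Consider a free position with prefixes $\lambda_1,\dots,\lambda_v$, and put
$$Y_1=\sum_\ell\beta_{\ell,\lambda_\ell},\qquad Y_2=\sum_\ell\beta_{\ell,\lambda_\ell}^2 .$$
Both are sums of independent terms in $[-1,1]$, both have variance at most $W$, and $\mathbb EY_2=W$. Call the position *ordinary* if $|Y_1-\mathbb EY_1|\le\sqrt{v/L}$ and $Y_2\le v/L$. By Bernstein's inequality, a position fails to be ordinary with probability $e^{-\Omega(L^2)}$. Thus more than $\Lambda m/4$ positions fail with probability at most $(ne^{-\Omega(L^2)})^{\Lambda m/4}\le e^{-\Lambda m}$.

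Now condition on all the prefixes, and suppose that at most $\Lambda m/4$ free positions are not ordinary. The free positions join $\mathbf G_d$ independently. For an ordinary position, the sum of its $v$ independent signs in $\mathtt s_d$ has mean $Y_1=\mathbb EY_1+o(\sqrt v)$ and variance $v-Y_2=(1-o(1))v$. By the Berry–Esseen theorem, it joins $\mathbf G_d$ with probability $\psi+o(1)$. Here $\psi\in[0,1]$ is the same for all ordinary positions, and the error term is uniform.

The prefixes determine $\mathbf G_0,\dots,\mathbf G_{d-1}$, and hence the right-hand side $\mathbf Q$ of (ii). If (i) holds, then $\|\mathbf Q\|\ge(\Lambda-K)m$. So $\mathbf Q$ and its complement each contain at least $\Lambda m/2$ ordinary positions. If $\psi\le1/2$, each of those in $\mathbf Q$ joins $\mathbf G_d$ with probability at most $2/3$. Otherwise, each of those outside $\mathbf Q$ stays out of $\mathbf G_d$ with probability at most $2/3$. In both cases, (ii) holds with probability at most $(2/3)^{\Lambda m/2}$. The decoupling cost is $e^{o(\Lambda m)}$, so Step 2 is complete.

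Summing over the data, a return exists with probability at most $e^{-2m}+e^{\widetilde O(m)-\Omega(\Lambda m)}\le e^{-m}$. ∎

*Proof of Theorem 3.* A run can be padded with the threshold $v+1$, which flips nothing, so we consider exactly $K$ iterations. Suppose that a run succeeds, and let $\mathbf F_1,\dots,\mathbf F_K$ be its flipped sets. Then $\mathbf F_1+\dots+\mathbf F_K=\mathbf E$.

For $1\le i\le K+2$, let $m_i=w\Lambda^i\le w^{1+\eta}$. Let $\mathbf V_i$ be the space spanned by those sums $\mathbf P$ of flipped sets which have $\|\mathbf P\|\le m_i$. These $K+2$ spaces are nested and have dimension at most $K$. Hence $\mathbf V_i=\mathbf V_{i+1}$ for some $i\le K+1$.

Put $\mathbf V=\mathbf V_i$ and $m=m_i$. Every $\mathbf P\in\mathbf V$ has $\|\mathbf P\|\le Km$, while every sum $\mathbf P\notin\mathbf V$ of flipped sets has $\|\mathbf P\|>\Lambda m$. Moreover, $\mathbf E\in\mathbf V$, since $t\le m$. There are two cases.

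*All flipped sets are in $\mathbf V$.* In each iteration, a probing procedure can open the smaller of $\mathbf F_k$ and its complement. To open the complement, it asks about the vectors whose counter is below the threshold. As $\mathtt H\mathbf 1$ is known, it can update the syndrome either way. It opens at most $K^2m\le w^{1+\eta}$ positions.

The sum of these smaller sets is either $\mathbf E$ or its complement, and the complement is too large. So the procedure opens all $t\ge q$ errors. The procedure is specified by the $K$ thresholds and $K$ binary choices, which leaves $(2v+4)^K=e^{o(qL)}$ possibilities. By Theorem 2 with $\alpha=1$ and a union bound, a successful run of this kind exists with probability $e^{-\Omega(qL)}$.

*Some flipped set is not in $\mathbf V$.* List the flipped sets outside $\mathbf V$ in order of occurrence as $\mathbf G_0,\mathbf G_1,\dots$. Their sum lies in $\mathbf V$, because $\mathbf E$ does. Let $d$ be the least index such that $\mathbf G_0,\dots,\mathbf G_d$ are linearly dependent modulo $\mathbf V$. Then $1\le d<K$ and (i) holds. Also, (ii) holds for some $\mathbf D_{d+1}\in\mathbf V$ and some nonempty $\mathbf I$.

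Just before $\mathbf G_k$ is flipped, the syndrome is $\mathtt H(\mathbf D_k+\mathbf G_0+\dots+\mathbf G_{k-1})$, where $\mathbf D_k\in\mathbf V$ is the sum of $\mathbf E$ and of the earlier flipped sets lying in $\mathbf V$. Thus $\mathtt H$ admits a return at one of the scales $m_1,\dots,m_{K+1}$. By Lemma 3, this has probability at most $(K+1)e^{-w\Lambda}\le e^{-qL}$. ∎

## IV. Consequences for Decoder and Code Design

Theorem 2 applies to long runs and to sequential decoders as well.

**Corollary 1.** *Fix $0<\gamma<1$ and $0<\eta<1-\gamma$, and let $t_\gamma\le t\le qL$. Each of the following events has probability at most $e^{-\Omega(qL)}$.*

*(a) The parallel decoder succeeds, in any number of iterations, having flipped at most $w^{1+\eta}$ distinct positions. Here the thresholds are computed from the iteration count and the syndromes seen so far, by any rule fixed before the code is drawn.*

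*(b) The BF-Max decoder [7], which flips in each iteration a uniformly chosen position of largest counter, succeeds within $w^{1+\eta}$ iterations.*

*Proof.* A successful decoder flips all $t\ge q$ errors. By Theorem 2, it suffices to simulate it by a probing procedure which opens exactly the flipped positions. For (a), this was done in Section III-C. For (b), scan the counter values from $v$ downwards and, for each value, scan the positions in random order. Test whether the current position has that counter, by asking about all vectors that would produce it, and flip the first position that passes the test. ∎

Since $t=w^{1+o(1)}$, both budgets exceed by a polynomial factor the $t$ flips that decoding requires.

The bounds also hold for individual codes. By Markov's inequality applied to Theorem 3, all but a fraction $e^{-cqL/2}$ of the codes have the following property. At most a fraction $e^{-cqL/2}$ of the errors of weight $t$ can be corrected in $K$ iterations, even if the thresholds are tuned separately for each error.

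Finally, in cryptographic design $t$, $v$ and $w$ are of the same order and are fixed by security requirements, while the redundancy $r$ is minimized. The equation $t=t_\gamma$ then reads
$$r=\frac{4\,t\,v}{\ln\big(2v/(\gamma\ln w)\big)},$$
which gives $w=\Theta(\sqrt{n\ln n})$, within our range. For the DFR to vanish, the critical value of $\gamma$ is $(1+\sqrt2)^2$ with one iteration. It is $1$ with two iterations, and remains $1$ with any larger fixed number of them.

## V. Concluding Remarks

We located the waterfall of the parallel bit-flipping decoder on Gallager's MDPC ensemble up to $o(n/w)$ errors. The second iteration moves it by $\frac{n}{2w}\ln(1+\sqrt2)$ errors. On this scale, it is not moved further by $o(\sqrt{\ln n})$ iterations with arbitrary thresholds, nor by longer runs within the flip budget of Corollary 1. In this sense, the choice of two iterations made in [9] is asymptotically optimal.

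We did not estimate the $o(n/w)$ term, which may be significant at cryptographic lengths. Our results also do not limit how much additional iterations lower the DFR below the waterfall. Three cases remain open: quasi-cyclic codes, soft-decision decoders such as belief propagation, and runs that are both long and unrestricted in their number of flips.

## Appendix A: Derivation of the Bias of a Parity Check

We prove Lemma 1. Let $\kappa_t$ be the expectation in its statement. The number $\binom Nt\kappa_t$ is the coefficient of $x^t$ in $(1-x)^k(1+x)^{N-k}$. The three-term recurrence of Krawtchouk polynomials gives
$$(N-i)\kappa_{i+1}=(N-2k)\kappa_i-i\,\kappa_{i-1}.$$
Put $x_i=1-\kappa_{i+1}/\kappa_i$. Then $x_0=2k/N$, and
$$(N-i)x_i=2k+\frac{i\,x_{i-1}}{1-x_{i-1}}.$$
Since $t,k=o(N)$, induction shows that $\kappa_i>0$ and $2k/N\le x_i\le3k/N$ for all $i<t$. Substituting this back gives $x_i=\frac{2k}N(1+O(t/N))$. Hence
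$$\ln\kappa_t=\sum_{i<t}\ln(1-x_i)=-\frac{2kt}N\Big(1+O\Big(\frac{t+k}N\Big)\Big)=-\frac{2kt}N+o(1),$$
because $kt/N=O(L)$ and $(t+k)/N\le w^{-1+o(1)}$. ∎

## Appendix B: Derivation of the Converse for One Iteration

We prove Theorem 1(c), with $\mathbf E$ fixed. Choose constants $0<a<\sqrt2$ and $0<a'<1$ with $a+a'>\sqrt\gamma$. Call $j\notin\mathbf E$ *misleading* if $X_j\ge\mathbb EX_j+aU$, and call $j\in\mathbf E$ misleading if $X_j\le\mathbb EX_j-a'U$.

By (1), the two means differ by at most $(\sqrt\gamma+o(1))U$. If there are misleading positions of both kinds, then some position outside $\mathbf E$ has a larger counter than some position in $\mathbf E$, and every threshold fails.

Here $\epsilon=O(\sqrt{L/v})$. By the moderate deviation estimate for the binomial distribution, a position is misleading with probability $\rho=w^{-a^2+o(1)}$ or $\rho=w^{-a'^2+o(1)}$, according to its kind. The expected numbers of misleading positions are $w^{2-a^2+o(1)}$ and $w^{1-a'^2+o(1)}$, and both diverge. By Chebyshev's inequality, it suffices to show that two positions of the same kind are both misleading with probability at most $(1+o(1))\rho^2$.

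In one layer, the two positions share a check with probability at most $1/q$. Given that they do not, Lemma 1 with $k=2w-2$ shows that the product of the signs of their checks has mean $O(\epsilon^2)$. The covariance of the two signs is therefore $O(1/q+\epsilon^2)$. Each sign has mean $o(1)$, so their joint distribution has a density $1+\Delta$ with respect to the product of its marginals, with $|\Delta|\le w^{-1+o(1)}$. Under the product distribution, $\Delta$ has mean zero.

By Hoeffding's lemma, with expectations under the product distribution,
$$\mathbb E(1+\Delta)^{L^2}\le\mathbb Ee^{L^2\Delta}\le\exp\big(w^{-2+o(1)}\big).$$
The density $R$ for all $v$ independent layers thus satisfies $\mathbb ER^{L^2}\le1+o(1)$. By Hölder's inequality with exponent $L^2$, both positions are misleading with probability at most
$$(1+o(1))\,\rho^{2(1-L^{-2})}=(1+o(1))\rho^2,$$
where we used $\ln(1/\rho)=O(L)$. ∎
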